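# On the Monotonicity of Dependence under Conditioning in Totally Positive Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a graphical model by pairwise rank correlations presumes that two weakly dependent variables stay weakly dependent once other variables are observed. In general this is false. We prove that it is true for every multivariate totally positive (MTP2) density, with constants that do not depend on the dimension. The key is a logarithmic version $\kappa$ of Kendall's tau, which bounds the mutual information from above and whose average never increases under conditioning. It follows that, for scalars $X,Y$ and a vector $Z$ with an MTP2 joint density,
$$I(X;Y\mid Z)\le\kappa(X,Y)\le I(X;Y)+\min\{2,\sqrt{2I(X;Y)}\}.$$
The mutual information between two blocks of an MTP2 vector, and its negative copula entropy, are at most the corresponding sums of pairwise $\kappa$. The factor one in these bounds is optimal. We also show that the information any set of coordinates carries about one further coordinate is within $1.22$ nats of a logarithmic version of Chatterjee's coefficient. As an application, for $d$ MTP2 variables in a given order, greedy selection from $O(\log d)$ samples competes with the best Bayesian network of a fixed in-degree. It uses a larger but bounded in-degree, and its discretization error is controlled by the bivariate margins alone.

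## 1 Introduction

A joint distribution of many variables is hard to estimate, while the dependence between any two of them is easy to measure. Much of applied multivariate modeling therefore starts from a table of pairwise coefficients. This work asks what such a table can guarantee about the whole distribution.

Copulas are the natural setting for the question. A continuous distribution function can be written as $C(F_1(x_1),\dots,F_d(x_d))$, where the copula $C$ has uniform margins (Sklar, 1959). Rank correlations depend only on $C$, and so does the mutual information
$$I(X;Y)=\mathbb E\log\frac{f(X,Y)}{f_X(X)f_Y(Y)},$$
which is the gain in expected log-likelihood from joining $X$ and $Y$ by an edge.

Tenzer and Elidan (2013, 2016) connected the two. They showed that mutual information is monotone along a family of bivariate copulas that is ordered by concordance and has totally positive densities. Within such a family, Spearman's rho can replace the likelihood when ranking the edges of a tree.

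Beyond trees there is a further obstacle. The value of an edge between $X$ and $Y$ is then the conditional information $I(X;Y\mid Z)$, where $Z$ consists of the parents already chosen. This can be arbitrarily large even when all pairs of variables are independent.

We show that joint total positivity removes the obstacle, with no parametric or smoothness assumption. Kendall's tau is determined by the arithmetic mean of certain quadrant probabilities. Taking their geometric mean instead gives a coefficient $\kappa$ that dominates the mutual information, exceeds it by at most two nats, and can only decrease on average under conditioning. One bivariate rank statistic thus bounds the value of an edge in every network at once. A second rank coefficient approximates the value of a whole parent set, of any size, to within $1.22$ nats. We then obtain a finite-sample guarantee for greedy structure search.

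The closest earlier result is qualitative. Fallat et al. (2017) proved that, under MTP2, independence survives further conditioning. For two scalar variables, this is the case $I(X;Y)=0$ of our inequality. Newman (1980) bounded the departure of associated variables from independence by a sum of covariances, but in terms of characteristic functions, which do not control information. For Gaussian vectors, such questions reduce to matrix inequalities (Karlin and Rinott, 1983). Recent work on MTP2 laws treats entropy power inequalities (Madiman, Melbourne and Roberto, 2025) and covariances (Smirnov, 2026). We know of no earlier dimension-free bound on conditional information for general MTP2 densities. The comparison theorem of Tenzer and Elidan does not supply one, because a conditional copula need not be less concordant than the unconditional copula (Section 5.2).

Section 2 collects background and defines the two coefficients. Section 3 proves the monotonicity under conditioning, and Section 4 gives the multivariate bounds. Section 5 contains examples, including those that show sharpness. Section 6 treats finite samples, and Section 7 concludes.

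## 2 Preliminaries

### 2.1 Copulas and Mutual Information

Logarithms are natural, and "increasing" and "decreasing" are meant weakly and coordinatewise. Random vectors have Lebesgue densities. An integer-valued coordinate is handled by adding independent uniform noise on $[0,1)$. This changes no mutual information and preserves the total positivity defined below.

Let $\mathbf X=(X_1,\dots,X_d)$ have density $f$, and let $c$ be its copula density, that is, the density of $(F_1(X_1),\dots,F_d(X_d))$. The copula entropy $H(c)=-\int c\log c$ satisfies
$$-H(c)=\sum_i I(X_i;X_1,\dots,X_{i-1})\in[0,\infty].\tag{2.1}$$
Let $G$ be a directed acyclic graph, numbered so that the parent set $P_i$ of $i$ lies in $\{1,\dots,i-1\}$. It defines the Bayesian network $f_G=\prod_i f(x_i\mid x_{P_i})$, and
$$\mathrm{KL}(f\,\|\,f_G)=\sum_i I(X_i;X_{\{1,\dots,i-1\}\setminus P_i}\mid X_{P_i})=-H(c)-\sum_i I(X_i;X_{P_i}).\tag{2.2}$$
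The second equality requires $H(c)$ to be finite.

Two elementary facts will be used repeatedly. First, a conditional distribution function evaluated at its own variables, $F(Y\mid Z)$, is uniform and independent of $Z$. In particular its logarithm has mean $-1$. Second, by Jensen's inequality,
$$R>0,\quad\mathbb ER\le1\quad\Longrightarrow\quad\mathbb E\log R\le0.\tag{2.3}$$

### 2.2 Totally Positive Densities

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum.

**Definition 2.1.** A nonnegative function $f$ on $\mathbb R^d$ is MTP2 if
$$f(x)f(y)\le f(x\wedge y)f(x\vee y)\quad\text{for all }x,y.$$
For $d=2$ it is called TP2. A random vector is MTP2 if it has such a density.

We use the following standard facts (Karlin and Rinott, 1980). A marginal density may be infinite on a null set, in which case the inequality is read with $0\cdot\infty=0$.

**Lemma 2.2.**

(i) Products of MTP2 functions are MTP2. Marginal and conditional densities of an MTP2 vector are MTP2.

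(ii) An MTP2 vector $V$ is *associated*: if $g,h\ge0$ are both increasing or both decreasing, then $\mathbb E[g(V)h(V)]\ge\mathbb Eg(V)\,\mathbb Eh(V)$. The inequality is reversed if one is increasing and the other is decreasing.

By (i), conditioning a coordinate to lie in an interval preserves MTP2. So does replacing a coordinate by its index in a partition of the line into intervals: the indicator linking the coordinate to its index is TP2, and the coordinate can then be integrated out.

A nonnegative function that is monotone on a subset of $\mathbb R^d$ has a monotone $[0,\infty]$-valued extension to $\mathbb R^d$. A monotone function agrees almost everywhere with a monotone Borel function. Hence (ii) also applies to functions that are defined and monotone only on a set of probability one.

**Lemma 2.3.** Let $(X,V)$ be MTP2 with $X$ scalar, and fix $x$. As functions of $v$, wherever they are defined,
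$$\frac{f(x\mid v)}{1-F(x\mid v)}\ \text{ is decreasing},\qquad\frac{f(x\mid v)}{F(x\mid v)}\ \text{ is increasing},\qquad F(x\mid v)\ \text{ is decreasing}.$$

**Proof.** For $s\le t$ and $v\le v'$ we have $f(s,v')f(t,v)\le f(s,v)f(t,v')$. For the first claim, put $s=x$ and integrate over $t>x$. For the second, put $t=x$ and integrate over $s<x$. For the third, integrate over $s<x<t$. ∎

### 2.3 Two Logarithmic Rank Coefficients

For scalars $X,Y$, consider the probabilities of the two quadrants that are discordant with a point $(x,y)$:
$$D^+(x,y)=\mathbb P(X>x,\,Y\le y),\qquad D^-(x,y)=\mathbb P(X\le x,\,Y>y).$$
Both are almost surely positive at $(X,Y)$, because almost every point of $\{f>0\}$ is a Lebesgue density point of that set. Kendall's tau equals $1-2\,\mathbb E[D^+(X,Y)+D^-(X,Y)]$.

**Definition 2.4.** Put $\kappa^\pm(X,Y)=-2-\mathbb E\log D^\pm(X,Y)$. The *logarithmic Kendall coefficient* is
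$$\kappa(X,Y)=\tfrac12\big(\kappa^+(X,Y)+\kappa^-(X,Y)\big).$$
The conditional versions $\kappa^\pm(X,Y\mid Z)$ and $\kappa(X,Y\mid Z)$ are obtained by computing these quantities under the law of $(X,Y)$ given $Z$, and then averaging over $Z$.

Note that $\kappa^-(X,Y)=\kappa^+(Y,X)$, so $\kappa$ is symmetric.

For a scalar $X$ and a vector $Y$, let
$$v(x)=\mathbb E\big[F(x\mid Y)(1-F(x\mid Y))\big].$$
This is the least mean squared error in predicting $1\{X\le x\}$ from $Y$. The coefficient of Dette, Siburg and Stoimenov (2013), Chatterjee (2021) and Azadkia and Chatterjee (2021) equals $1-6\,\mathbb Ev(X)$.

**Definition 2.5.** The *logarithmic Chatterjee coefficient* is
$$\Lambda(X\mid Y)=-2-\mathbb E\log v(X).$$

Both $\kappa$ and $\Lambda$ depend only on the copula, vanish under independence, and may equal $+\infty$. Neither definition involves a density.

## 3 The Monotonicity of Dependence under Conditioning

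Define
$$\varphi(t)=t-\log(1+t),\qquad\psi(t)=t+\min\{2,\sqrt{2t}\}\qquad(t\ge0),$$
with $\varphi(\infty)=\psi(\infty)=\infty$. Both functions are increasing, $\varphi$ is convex, and $\psi$ is concave.

**Theorem 3.1.** Let $(X,Y,Z)$ be MTP2, where $X$ and $Y$ are scalars and $Z$ has any finite dimension. Then:

(a) $\kappa(X,Y\mid Z)\le\kappa(X,Y)$.

(b) $0\le I(X;Y)\le\kappa(X,Y)$ and $\varphi(\kappa(X,Y))\le I(X;Y)$.

(c) $\kappa(X,Y)\le\psi(I(X;Y))$.

The law of $(X,Y)$ given $Z$ is TP2. Applying (b) to it, and averaging with the help of the convexity of $\varphi$, gives
$$\varphi\big(\kappa(X,Y\mid Z)\big)\le I(X;Y\mid Z)\le\kappa(X,Y\mid Z).\tag{3.1}$$
Together with (a) and (c), this proves the information inequality of the abstract.

**Corollary 3.2.** Under the assumptions of Theorem 3.1,
$$I(X;Y\mid Z)\le\kappa(X,Y)\le I(X;Y)+\min\{2,\sqrt{2I(X;Y)}\}.$$

Mutual information is unchanged by reversing the sign of a coordinate. The inequality between the outer terms therefore also holds for vectors that become MTP2 after sign changes.

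### 3.1 Proof for (a): Conditional and Marginal Ranks

The main step compares two uniform variables, the rank of $Y$ and its conditional rank given $Z$. The conditional rank turns out to be less aligned with every monotone function.

**Lemma 3.3.** Let $(Y,Z)$ be MTP2 with $Y$ scalar, and put $U=F_Y(Y)$ and $W=F(Y\mid Z)$. For every decreasing function $L\ge0$,
$$\mathbb E\big[L(Y,Z)\log(1/W)\big]\le\mathbb E\big[L(Y,Z)\log(1/U)\big].$$

**Proof.** By monotone convergence we may assume that $L$ is bounded. Fix $s\in(0,1)$ and choose $y_s$ with $F_Y(y_s)=s$. The events $\{U\le s\}$ and $\{Y\le y_s\}$ agree almost surely. Let
$$\Delta=1\{Y\le y_s\}-1\{W\le s\}.$$
On $\{Y\le y_s\}$ we have $\Delta\ge0$ and $L(Y,Z)\ge L(y_s,Z)$. On the complement both inequalities are reversed. Hence
$$\mathbb E[L(Y,Z)\Delta]\ge\mathbb E[L(y_s,Z)\Delta]=\mathbb E\big[L(y_s,Z)\,(F(y_s\mid Z)-s)\big].$$
The equality holds because $W$ is uniform and independent of $Z$.

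Since $\mathbb EF(y_s\mid Z)=s$, the last expression is the covariance of $L(y_s,Z)$ and $F(y_s\mid Z)$. Both are decreasing functions of $Z$, the second by Lemma 2.3. The covariance is nonnegative by association. Thus
$$\mathbb E[L\,1\{W\le s\}]\le\mathbb E[L\,1\{U\le s\}].$$
Integrate this against $ds/s$, using $\log(1/u)=\int_0^1 1\{u\le s\}\,ds/s$. ∎

We now prove (a). Put
$$G_x(y)=\mathbb P(Y\le y\mid X>x),\qquad G_x(y\mid z)=\mathbb P(Y\le y\mid X>x,\,Z=z).$$
We have $D^+(x,y)=(1-F_X(x))\,G_x(y)$, and the corresponding factorization holds given $Z$. Both $1-F_X(X)$ and $1-F(X\mid Z)$ are uniform, so
$$\kappa^+(X,Y)=-1+\mathbb E\log\frac1{G_X(Y)},\qquad\kappa^+(X,Y\mid Z)=-1+\mathbb E\log\frac1{G_X(Y\mid Z)}.\tag{3.2}$$

Let $\mu_x$ be the law of $(Y,Z)$ given $X=x$, and let $\nu_x$ be its law given $X>x$. The law $\nu_x$ is MTP2. Under it, the marginal and conditional distribution functions of $Y$ are $G_x(\cdot)$ and $G_x(\cdot\mid z)$.

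Since $F(X\mid Y,Z)<1$ almost surely, $\mu_x$ is absolutely continuous with respect to $\nu_x$ for almost every $x$ under the law of $X$. Its relative density is
$$L_x(y,z)=\frac{1-F_X(x)}{f_X(x)}\cdot\frac{f(x\mid y,z)}{1-F(x\mid y,z)}.$$
By Lemma 2.3 this is decreasing, and we extend it to a decreasing function on the whole space. Lemma 3.3, applied under $\nu_x$ with $L=L_x$, gives
$$\int\log\frac1{G_x(y\mid z)}\,d\mu_x\le\int\log\frac1{G_x(y)}\,d\mu_x.$$
Averaging over $x$ and using (3.2), we obtain $\kappa^+(X,Y\mid Z)\le\kappa^+(X,Y)$. Exchanging $X$ and $Y$ gives the same inequality for $\kappa^-$. ∎

### 3.2 Proof for (b): Comparison with the Mutual Information

Only the pair $(X,Y)$ is involved in (b) and (c). Write $I=I(X;Y)$ and
$$\ell=\frac{f(x,y)}{f_X(x)f_Y(y)},\qquad a=\mathbb P(Y\le y\mid X=x),\qquad b=\mathbb P(X>x\mid Y=y).$$
Inside expectations, these functions and $D^\pm$ are evaluated at $(X,Y)$. Then each of $a$ and $b$ is uniform, $\mathbb E\log\ell=I$, and the negative part of $\log\ell$ is integrable.

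For $x'>x$ and $y'\le y$, total positivity gives $f(x,y)f(x',y')\le f(x,y')f(x',y)$. Integrating over $(x',y')$ yields $\ell D^+\le ab$. The opposite quadrant yields $\ell D^-\le(1-a)(1-b)$. Therefore, almost surely,
$$\theta^+:=\frac{ab}{\ell D^+}\ge1,\qquad\theta^-:=\frac{(1-a)(1-b)}{\ell D^-}\ge1.\tag{3.3}$$
These ratios are variants of the cross-ratio of survival analysis (Oakes, 1989). Put $g^\pm=\mathbb E\log\theta^\pm\in[0,\infty]$. Taking logarithms and expectations in (3.3) gives
$$\kappa^\pm=I+g^\pm.\tag{3.4}$$
This proves $I\le\kappa$. It also settles (b) and (c) when $I=\infty$, so we assume from now on that $I<\infty$.

**Lemma 3.4.** Let $(p_x)$ be a jointly measurable family of probability densities on $\mathbb R$. Then
$$\mathbb E\Big[\frac{\theta^+}{a}\,p_X(\log D^+)\Big]\le1,\qquad\mathbb E\Big[\frac{\theta^-}{1-a}\,p_X(\log D^-)\Big]\le1.$$

**Proof.** For fixed $x$, the function $y\mapsto D^+(x,y)$ is increasing and absolutely continuous, with derivative $f_Y\,b$. The first expectation is thus at most
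$$\int f_X(x)\int_{\{y:\,D^+>0\}}p_x(\log D^+)\,\partial_y\log D^+\,dy\,dx.$$
The inner integral is at most one, by a change of variables. For the second expectation, use that $y\mapsto D^-(x,y)$ is decreasing with derivative $-f_Y\,(1-b)$. ∎

Let $T=\log(1-F_X(X))-\log D^+$. Then $T\ge0$ and $\mathbb ET=1+\kappa^+$. For $m>0$, choose $p_x$ to be the reflected exponential density for which $p_X(\log D^+)=m^{-1}e^{-T/m}$. Lemma 3.4 and (2.3) give
$$\mathbb E\big[\log\theta^+-\log a-\log m-T/m\big]\le0.\tag{3.5}$$
The difference
$$T-\log\theta^+=\log(1-F_X(X))+\log\ell-\log a-\log b$$
is integrable. Hence (3.5) with $m=2$ shows that $g^+<\infty$.

We may now take $m=1+\kappa^+$ in (3.5), which gives $g^+\le\log(1+\kappa^+)$. By (3.4), this says $\varphi(\kappa^+)\le I$. By symmetry $\varphi(\kappa^-)\le I$, and convexity gives $\varphi(\kappa)\le I$. ∎

### 3.3 Proof for (c): A Universal Bound on the Gap

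Let $g=\kappa-I=(g^++g^-)/2$. Part (b) says that $e^g\le1+I+g$. Since $e^g\ge1+g+g^2/2$, it follows that $g\le\sqrt{2I}$. It remains to prove that $g\le2$.

Let $y(x)$ be the $F_X(x)$-quantile of $Y$. Since $D^+-D^-=F_Y(y)-F_X(x)$, the two quadrant probabilities have a common value $w(x)$ at $(x,y(x))$. One of them increases in $y$ and the other decreases. So $w(x)$ lies between $D^+(x,y)$ and $D^-(x,y)$ for every $y$. With
$$\alpha^\pm=\mathbb E\,\big|\log D^\pm-\log w(X)\big|,$$
we therefore have $\alpha^++\alpha^-=\mathbb E\,|\log(D^-/D^+)|$. By (3.3),
$$\log\frac{D^-}{D^+}=\log\theta^+-\log\theta^--\log\frac a{1-a}-\log\frac b{1-b}.$$
Both $\log\theta^\pm$ are nonnegative, and $\int_0^1|\log\frac s{1-s}|\,ds=2\log2$. Hence
$$\alpha^++\alpha^-\le2g+4\log2.\tag{3.6}$$

Apply Lemma 3.4 and (2.3) with the Laplace densities $p_x(t)=(2m)^{-1}e^{-|t-\log w(x)|/m}$. This gives
$$g^\pm+1\le\log(2m)+\alpha^\pm/m\qquad\text{for every }m>0.$$
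Minimizing over $m$ yields $e^{g^\pm}\le2\alpha^\pm$. By convexity and (3.6),
$$e^g\le\tfrac12\big(e^{g^+}+e^{g^-}\big)\le2g+4\log2.$$
The function $e^t-2t$ increases on $[2,\infty)$, and $e^2-4>3>4\log2$. Thus $g<2$. ∎

## 4 Multivariate Copulas

We now pass from single edges to sets of variables. The first part below bounds information by pairwise quantities. The second determines, up to a universal constant, the terms $I(X_i;X_{P_i})$ in the likelihood score (2.2).

**Theorem 4.1.** Let $(X_1,\dots,X_d)$ be MTP2, with copula density $c$.

(a) For disjoint sets of indices $A,B,S$,
$$I(X_A;X_B\mid X_S)\le\sum_{i\in A,\,j\in B}\kappa(X_i,X_j\mid X_S)\le\sum_{i\in A,\,j\in B}\kappa(X_i,X_j).$$
Moreover,
$$-H(c)\le\sum_{i<j}\kappa(X_i,X_j).$$

(b) For every index $i$ and every set $B$ not containing it,
$$\Lambda(X_i\mid X_B)\le I(X_i;X_B)\le\Lambda(X_i\mid X_B)+1+\log\frac{\pi^2}8.$$

The constant in (b) is less than $1.22$. Combining the theorem with (2.2) and Theorem 3.1(c) gives the following.

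**Corollary 4.2.** Let $f$ be an MTP2 density on $\mathbb R^d$.

(i) Its copula entropy is finite if and only if all pairwise mutual informations are finite.

(ii) For every directed acyclic graph $G$, $\mathrm{KL}(f\|f_G)$ is at most the sum of $\kappa(X_i,X_j)$ over the pairs that are not adjacent in $G$.

(iii) Suppose the copula entropy is finite. In any class of directed acyclic graphs, a maximizer of $\sum_i\Lambda(X_i\mid X_{P_i})$ has divergence within $1.22\,d$ of the minimum over the class.

### 4.1 Proof for (a): Blocks of Variables

By the chain rule,
$$I(X_A;X_B\mid X_S)=\sum_{i\in A,\,j\in B}I(X_i;X_j\mid X_S,Z_{ij}),$$
where $Z_{ij}$ consists of the coordinates in $A$ that precede $i$ and those in $B$ that precede $j$. By (3.1), each term is at most $\kappa(X_i,X_j\mid X_S,Z_{ij})$.

Apply Theorem 3.1(a) under the conditional law given $X_S$, which is MTP2, and average. This bounds the term by $\kappa(X_i,X_j\mid X_S)$. A second application removes $X_S$. The entropy bound then follows from (2.1). ∎

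### 4.2 Proof for (b): One Variable and Many Parents

Write $X=X_i$ and $Y=X_B$, and abbreviate $I=I(X;Y)$ and $\Lambda=\Lambda(X\mid Y)$. Let $\ell=f/(f_Xf_Y)$ and $W=F(X\mid Y)$. The variable $W$ is uniform. In particular $0<W<1$ almost surely, which implies $v(X)>0$ almost surely.

**The lower bound.** This half does not use total positivity. It is related to the prediction-error bounds of Bowsher and Voliotis (2014) and the threshold bound of Qin (2026). We have
$$\mathbb E\,\frac{W(1-W)}{v(X)\,\ell(X,Y)}\le\int_{\{v>0\}}\frac{f_X(x)}{v(x)}\int F(x\mid y)(1-F(x\mid y))f_Y(y)\,dy\,dx\le1.$$
If $I<\infty$, then (2.3) gives $-2-\mathbb E\log v(X)-I\le0$. That is, $\Lambda\le I$.

**The upper bound.** Assume $\Lambda<\infty$. Fix $x$ outside a null set for the law of $X$. Write $\mathbb E_x$ for expectation given $X=x$, and $F$ for $F(x\mid Y)$. We may assume that $0<F<1$ almost surely under this conditional law.

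First we check that $f(x,y)>0$ whenever $0<F(x\mid y)<1$. For such $y$, there are $s<x<t$ and $y'$ such that $f$ is positive at $(s,y)$, $(t,y)$ and $(x,y')$. The set $\{f>0\}$ is closed under $\wedge$ and $\vee$, and
$$(x,y)=\big((s,y)\vee(x,y')\big)\wedge(t,y).$$
This proves the claim, and it follows that $v(x)=\mathbb E_x[F(1-F)/\ell]$.

Define two positive functions of $Y$,
$$r=\sqrt{\ell/F},\qquad h=\sqrt{\ell/(1-F)}.$$
By Lemma 2.3, $r$ is increasing and $h$ is decreasing. Since $\sqrt{F(1-F)}\le\frac12$,
$$2v(x)\le\mathbb E_x\big[1/(rh)\big].$$
The law of $Y$ given $X=x$ is associated, so
$$\begin{aligned}
\mathbb E_x\Big[\frac1{rh}\Big]\,\mathbb E_x[rh]
&\le\mathbb E_x\Big[\frac1r\Big]\,\mathbb E_x\Big[\frac1h\Big]\,\mathbb E_x[r]\,\mathbb E_x[h]\\
&\le\mathbb E_x\Big[\frac hr\Big]\,\mathbb E_x\Big[\frac rh\Big].
\end{aligned}$$
The first step separates functions of opposite monotonicity. The second joins the decreasing functions $1/r$ and $h$, and the increasing functions $1/h$ and $r$.

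The density cancels in the last two factors, which are
$$\beta_1(x)=\mathbb E_x\sqrt{\frac F{1-F}},\qquad\beta_2(x)=\mathbb E_x\sqrt{\frac{1-F}F}.$$
As $W$ is uniform, $\mathbb E\beta_1(X)=\mathbb E\beta_2(X)=\int_0^1\sqrt{s/(1-s)}\,ds=\pi/2$. Each $\log\beta_j(X)$ is integrable: it is bounded above by $\beta_j(X)$, and below by $-\frac12\mathbb E\big[\,|\log\frac W{1-W}|\,\big|\,X\big]$.

We have shown that $2v(x)\,\mathbb E_x[rh]\le\beta_1(x)\beta_2(x)$, and therefore
$$\mathbb E\,\frac{2\,v(X)\,\ell(X,Y)}{\sqrt{W(1-W)}\;\beta_1(X)\beta_2(X)}\le1.$$
By (2.3) and Jensen's inequality,
$$\log2+(-2-\Lambda)+I+1\le\mathbb E\log\beta_1(X)+\mathbb E\log\beta_2(X)\le2\log\frac\pi2.$$
This rearranges to $I\le\Lambda+1+\log(\pi^2/8)$. ∎

## 5 Examples

Below we use the bound of mutual information by the $\chi^2$ divergence. For two nonconstant binary variables it reads $I(X;Y)\le\operatorname{Corr}(X,Y)^2$.

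### 5.1 Examples Satisfying the Conditions of Theorems 3.1 and 4.1

- **Gaussian copulas.** These are MTP2 when the inverse correlation matrix has nonpositive off-diagonal entries (Karlin and Rinott, 1983).

- **Archimedean copulas.** A completely monotone generator gives an MTP2 density in every dimension (Müller and Scarsini, 2005; Tenzer and Elidan, 2016). This covers the positively dependent Clayton, Gumbel, Frank and Joe families.

- **Latent trees.** A Markov tree with TP2 copula densities on its edges is MTP2, by Lemma 2.2(i), and so is any subset of its variables. The edges may come from different families. One-factor copulas with TP2 links are a special case.

- **Binary models.** For nonconstant binary MTP2 variables, the correlations $\rho_{ij}$ are nonnegative and $\psi(\rho_{ij}^2)\le(1+\sqrt2)\rho_{ij}$. Hence
$$I(X_A;X_B\mid X_S)\le(1+\sqrt2)\sum_{i\in A,\,j\in B}\rho_{ij}.$$
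This includes ferromagnetic Ising models at any temperature and with arbitrary external fields.

- **Stationary sequences.** Suppose all finite-dimensional laws are MTP2. Taking the supremum over finite blocks in Theorem 4.1(a) gives, for $n\ge1$,
$$I\big((X_t)_{t\le0};(X_t)_{t\ge n}\big)\le\sum_{k\ge n}(k-n+1)\,\kappa(X_0,X_k).$$

### 5.2 Examples Showing Sharpness

- **Equality.** Divide $[0,1]$ into intervals of lengths $p_1,\dots,p_k$. Choose interval $l$ with probability $p_l$, and draw $X,Y$ independently and uniformly from it. This block copula is TP2. In block $l$, each of $D^\pm$ is $p_l$ times a product of two uniform variables, so
$$\kappa(X,Y)=-\sum_lp_l\log p_l=I(X;Y).$$
Independent copies of such a pair give equality in both bounds of Theorem 4.1(a), with $S$ empty and each pair split between $A$ and $B$.

- **Conditioning need not lower concordance.** Let $(U,V)$ have the block copula with lengths $1/3$ and $2/3$. Let $Z$ be an independent fair bit, and put $X=(Z+U)/2$ and $Y=(Z+V)/2$. The triple is MTP2, since its density is a function of $x$ times the indicator of a sublattice. At $(1/3,1/3)$, both conditional copulas equal $1/3$, while the copula of $(X,Y)$ equals $1/4$.

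- **Conditioning can create almost all of $\kappa$.** Give $(x,y,z)\in\{0,1\}^3$ probability proportional to $p^{\,x+y+z-xyz}$, and let $p\to0$. This law is MTP2. Given $Z=0$, the variables $X,Y$ are independent. Given $Z=1$, which has probability $\sim p$, their table is proportional to $(1,p,p,p)$. Thus $I(X;Y\mid Z)\sim p^2\log(1/p)$.

  The common mean of $X$ and $Y$ is $m\sim p$ and their covariance is $\gamma\sim p^2$, so $I(X;Y)=O(p^2)$. After adding uniform noise, their copula is $uv+\gamma k(u)k(v)$, where $k(u)=\min\{u/(1-m),(1-u)/m\}$. For $(U,V)$ drawn from it,
$$\kappa(X,Y)=-\mathbb E\log\Big(1-\gamma\,\frac{k(U)}{1-U}\,\frac{k(V)}V\Big)\le(1+o(1))\,\gamma\int_0^1\frac{k(u)}{1-u}\,du.$$
Here we used $k(u)/(1-u)\le1/m$, $k(v)/v\le1/(1-m)$ and $\gamma/m\to0$. The integral equals $\log(1/m)/(1-m)$. With Corollary 3.2, this gives
$$\frac{I(X;Y\mid Z)}{\kappa(X,Y)}\to1,\qquad\frac{I(X;Y)}{\kappa(X,Y)}\to0.$$

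- **The square root is needed.** Give $(x,y,z)\in\{0,1\}^3$ probability proportional to $p^z2^{xyz}$. This law is MTP2. As $p\to0$, the information $I(X;Y\mid Z)$ is of exact order $p$, while $I(X;Y)=O(p^2)$. So the term $\sqrt{2I}$ in Corollary 3.2 cannot be replaced by $o(\sqrt I)$.

### 5.3 Examples Showing the Role of the Assumptions

- **Pairwise total positivity is not enough.** Let $k\ge2$ and $0<\varepsilon<1$. Take independent uniform variables $X_1,\dots,X_k,N$, and put $X_0=X_1+\dots+X_k+\varepsilon N$ modulo one. Any $k$ of $X_0,\dots,X_k$ are independent, yet $I(X_0;X_1\mid X_2,\dots,X_k)=\log(1/\varepsilon)$.

- **The scalar $Y$ in Corollary 3.2 cannot be an arbitrary vector.** Let $X$ be uniform. Given $X=x$, draw $N=\lceil p^{-5/2}\rceil$ independent pairs $(Y_l,Z_l)\in\{0,1\}^2$ with probabilities proportional to $p^{y+z}(1+x)^{yz}$. The joint law is MTP2.

  Since $\mathbb P(Y_l=1\mid X)=p+O(p^2)$, the $\chi^2$ bound gives $I(X;Y_l)=O(p^3)$. By conditional independence, $I(X;Y)=I(X;Z)=O(Np^3)\to0$ as $p\to0$. On the other hand, $(Np^2)^{-1}\sum_lY_lZ_l\to1+X$ in probability, so $I(X;Y,Z)\to\infty$ by lower semicontinuity. Hence $I(X;Y\mid Z)\to\infty$.

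## 6 Model Selection from Finite Samples

### 6.1 Estimating the Pairwise Coefficient

The coefficient $\kappa$ can be estimated without a tuning parameter. Given $n$ independent observations of $(X,Y)$, let $N_l^\pm$ count the other observations in the two quadrants discordant with observation $l$. These are the inversion counts used for Kendall's tau, and merge sort finds them in $O(n\log n)$ time. With $h_j=1+\frac12+\dots+\frac1j$ and $h_0=0$, put
$$\hat\kappa_n=h_{n-1}-2-\frac1{2n}\sum_{l=1}^n\big(h_{N_l^+}+h_{N_l^-}\big).$$
Harmonic numbers replace logarithms here as they do in nearest-neighbor estimators of information (Kraskov, Stögbauer and Grassberger, 2004).

**Proposition 6.1.** For any bivariate density, $\mathbb E\hat\kappa_n$ increases to $\kappa$. If $\kappa<\infty$, then $\mathbb E|\hat\kappa_n-\kappa|\to0$.

**Proof.** Fix a sign and omit it. Given the first observation, $N_1$ is binomial with parameters $n-1$ and $D$, the quadrant probability at that observation. The formula $h_j=\int_0^1\frac{1-s^j}{1-s}\,ds$ gives
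$$\mathbb E[h_{n-1}-h_{N_1}\mid D]=\sum_{j=1}^{n-1}\frac{(1-D)^j}j,$$
which increases to $-\log D$. This proves the first claim.

The nonnegative variables $h_{n-1}-h_{N_1}$ also converge almost surely to $-\log D$. If $\kappa<\infty$, Scheffé's lemma gives convergence in $L^1$. Exchangeability and the law of large numbers complete the proof. ∎

### 6.2 Greedy Selection of Parents

The first example of Section 5.3 shows that a search adding one parent at a time may see no signal at all. Known algorithms for general Markov random fields take time $d^{O(r)}$ for interactions of order $r$ (Hamilton, Koehler and Moitra, 2017). Greedy search is known to succeed for ferromagnetic Ising models with nonnegative fields, even with hidden variables (Bresler, Koehler and Moitra, 2019). The guarantee below covers MTP2 densities with interactions of any order, and does not assume that the true distribution is sparse.

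Fix integers $q\ge2$ and $m\ge1$. Given $n$ independent observations of $\mathbf X$, replace each entry by $\lceil qR/n\rceil$, where $R$ is its rank in its column. For a target $i$ and a candidate set $N$ not containing $i$, start with $S=\emptyset$. At each step, add the candidate $j$ that minimizes the empirical conditional entropy of column $i$ given the columns $S\cup\{j\}$. Stop after $m$ steps, or when $S=N$.

Let $Q_i=\lceil qF_i(X_i)\rceil$, and define the largest *bivariate* loss from binning,
$$\eta=\max_{i\ne j}\big[I(X_i;X_j)-I(Q_i;Q_j)\big].$$
For a fixed law with finite pairwise informations, $\eta\to0$ as $q\to\infty$.

**Theorem 6.2.** Fix $k\ge1$, $q\ge2$ and $\varepsilon>0$, and put
$$m=\big\lceil4k^2/\varepsilon+4k\log(1+\varepsilon^{-1}\log q)\big\rceil.$$
There is a constant $K=K(k,q,\varepsilon)$ with the following property. Let $\mathbf X$ be MTP2 of dimension $d\ge2$, let $0<\delta<1$, and let $n\ge K\log(d/\delta)$. With probability at least $1-\delta$, for all $i$ and $N$, the selected set $S$ satisfies
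$$I(X_i;X_S)+\varepsilon+2k\psi(\eta)\ \ge\max_{T\subseteq N,\ |T|\le k}I(X_i;X_T).$$

In particular, suppose $\eta<\infty$, fix an order of the variables, and take $N=\{1,\dots,i-1\}$ for each $i$. By (2.2), the resulting network has divergence within $d(\varepsilon+2k\psi(\eta))$ of the best network of in-degree $k$ that respects the order. It has in-degree at most $m$, and is found with $O(md^2)$ evaluations of empirical entropies.

**Proof.** Fix $i$, $N$ and $T\subseteq N$ with $|T|\le k$.

*Step 1: binning.* By the chain rule,
$$I(X_i;X_T)=I(Q_i;Q_T)+I(X_i;X_T\mid Q_i)+I(Q_i;X_T\mid Q_T).\tag{6.1}$$
The same identity for a single index $j$ shows that $I(X_i;X_j\mid Q_i)\le\eta$ and $I(Q_i;X_j\mid Q_j)\le\eta$.

Given $Q_i$, the vector $\mathbf X$ is MTP2. Theorems 4.1(a) and 3.1(c), with the concavity of $\psi$, bound the second term on the right of (6.1) by $k\psi(\eta)$.

The third term equals $\sum_{j\in T}I(Q_i;X_j\mid Q_j,Z_j)$, where $Z_j$ consists of $X_l$ for $l<j$ and $Q_l$ for $l>j$, with $l\in T$. Given $Q_j$, the vector $(Q_i,X_j,Z_j)$ is MTP2. Corollary 3.2 and concavity bound each summand by $\psi(\eta)$. Thus
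$$I(X_i;X_T)\le I(Q_i;Q_T)+2k\psi(\eta).\tag{6.2}$$

*Step 2: estimation.* Put $\gamma=\varphi(\varepsilon/k)/8$, and let $\zeta>0$. For $K$ large enough in terms of $m,q,\zeta$, the following two statements hold together with probability at least $1-\delta$.

- All $d$ empirical distribution functions are uniformly within $\zeta$ of the true ones, by the Dvoretzky–Kiefer–Wolfowitz inequality.
- In every table of at most $m+1$ of the variables $Q_j$, every cell frequency is within $\zeta$ of its probability, by Hoeffding's inequality and a union bound over at most $(m+1)(dq)^{m+1}$ cells.

On the first event, a rank bin differs from the true bin only if $F_j(X_j)$ is within $\zeta$ of one of $1/q,\dots,(q-1)/q$. In each column this affects at most a fraction $4q\zeta$ of the observations.

Entropy is uniformly continuous on a finite simplex. We can therefore choose $\zeta$, depending only on $m,q,\gamma$, so that the empirical entropy of any $m+1$ or fewer rank-binned columns is within $\gamma$ of the entropy of the corresponding $Q_j$. We work on this event, which does not depend on $i$, $N$ or $T$.

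*Step 3: greedy progress.* The argument follows the usual analysis of approximately submodular maximization (Das and Kempe, 2011). Let $S_t$ be the set after $t$ steps, and put
$$\Delta_t=I(Q_i;Q_T)-I(Q_i;Q_{S_t}).$$
This sequence decreases, and $\Delta_0\le\log q$. If the candidates are exhausted, its last value is at most zero. Otherwise, suppose for a contradiction that $\Delta_m>\varepsilon$. By Theorem 4.1(a),
$$\Delta_t\le I(Q_i;Q_{T\setminus S_t}\mid Q_{S_t})\le\sum_{j\in T\setminus S_t}\kappa(Q_i,Q_j\mid Q_{S_t}).$$
By (3.1), some candidate $j$ has $I(Q_i;Q_j\mid Q_{S_t})\ge\varphi(\Delta_t/k)$. Each empirical conditional entropy is accurate to $2\gamma$, so the selected candidate gains at least
$$\varphi(\Delta_t/k)-4\gamma\ge\tfrac12\varphi(\Delta_t/k).$$

Put $x_t=\Delta_t/k$. Since $\varphi(x)\ge x^2/(2(1+x))$,
$$x_t-x_{t+1}\ge\frac{x_t^2}{4k(1+x_t)}.$$
The function $\Psi(x)=1/x-\log x$ is convex, with derivative $-(1+x)/x^2$. Hence $\Psi(x_{t+1})-\Psi(x_t)\ge1/(4k)$. Summing over $t$ gives
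$$\frac m{4k}\le\frac1{x_m}-\frac1{x_0}+\log\frac{x_0}{x_m}<\frac k\varepsilon+\log\frac{\log q}\varepsilon,$$
contrary to the choice of $m$.

Therefore $I(X_i;X_S)\ge I(Q_i;Q_S)\ge I(Q_i;Q_T)-\varepsilon$, and (6.2) completes the proof. ∎

## 7 Conclusion

Under joint total positivity, pairwise ranks limit how much information can appear anywhere in a multivariate model. The logarithmic Kendall coefficient of two variables bounds their conditional information given any set of other coordinates. Its sums bound the information between blocks and the negative copula entropy. The logarithmic Chatterjee coefficient determines the likelihood contribution of any parent set up to a universal constant. These statements need no parametric family and hold in every dimension.

The factor one in front of $\kappa$ and the square-root order near independence are optimal. We have not determined the best values of the additive constants $2$ and $1+\log(\pi^2/8)$. In Theorem 6.2, the constant $K$ given by the proof grows exponentially with $m$, and the application to networks takes the order of the variables as given. Improving that constant and learning the order remain open.
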